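# Hiding the Proposer: Near-Optimal Validity in Every Equilibrium of a Mediated Blockchain Committee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee of $n$ processes must decide $T$ blocks. Up to $f$ processes are Byzantine. The others are rational: they pay $c$ to check a block and lose $\kappa>c$ for every invalid block decided. We ask how few invalid blocks a protocol can guarantee, in expectation, against every Byzantine strategy and in every Nash equilibrium. The protocol is run by a trusted mediator that can keep secrets and put a stake $S$ per process at risk, but cannot check blocks. Valid blocks do not reveal their authors.

Suppose that rational processes propose valid blocks, that $n\ge 2f+2$ with $f/n$ bounded away from $0$ and $1/2$, and that $\max\{S,cT\}\ge\kappa$. Then the answer is $\min\{\sqrt{cT/\kappa},\,cT/S\}$, up to polylogarithmic factors. Our protocol hides each proposer until the votes are cast. If proposers are named instead, no stake improves on the order $\min\{\sqrt{cT/\kappa},\,cT/\kappa\}$. When rational proposers may also deviate, a second protocol keeps the expected number of invalid or missing blocks at $O(\sqrt{cT/\kappa})$. It needs $n\ge 2f+3$, $cT\ge\kappa$ and quasi-polynomial stakes.

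## 1 Introduction

In a consensus-based blockchain, a committee decides each block. The protocol should satisfy *Termination* (a block is decided), *Agreement* (everyone decides the same block) and *Validity* (the decided block is valid). Classical analyses obtain Validity by assuming that every non-Byzantine process checks a block before voting. But checks are costly and private, so a rational process would rather leave them to others. This is the verifier's dilemma [3].

Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni [1] modelled the committee as a game between rational and Byzantine players. They found an equilibrium in which players check because they are pivotal, and only valid blocks are accepted. This falls short of a classical guarantee in two ways: it concerns one fixed Byzantine strategy, and the same game has equilibria in which consensus fails. We study what can be guaranteed for *all* Byzantine strategies and *all* equilibria, when the protocol is ours to design.

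**Our contribution.** Throughout, a trusted mediator runs the protocol, corruptions are static, and valid blocks do not reveal their authors. The mediator never learns whether a block is valid, so it cannot adjudicate a fraud proof.

First, we determine the best guarantee when rational processes propose valid blocks and are otherwise unrestricted (Theorem 1). Let $n\ge 2f+2$, let $f/n$ be bounded away from $0$ and $1/2$, and let $\max\{S,cT\}\ge\kappa$. The optimal expected number of invalid blocks is then
$$\min\{\sqrt{cT/\kappa},\ cT/S\}$$
up to polylogarithmic factors.

The protocol works like a police line-up. Each block is shown without its author's name, the processes flag it or not, and then the name is revealed. A process that flags only invalid blocks keeps pointing at the same few authors. Nobody can do this to rational authors, whose blocks all look alike. One rational process can therefore expel every persistent attacker on its own, while the adversary can frame someone only with negligible probability.

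For fixed $n,f,c,\kappa$, the guarantee depends on the deposit that an expelled process forfeits.

- With no deposit, the expected number of invalid blocks is $O(\sqrt{T\log T})$.
- With a deposit of order $cT$, the cost of checking the chain once, it is $O(\log T)$.
- For fixed $T$, even $T=1$, and a large deposit $d$, the probability of deciding any invalid block is $O((\log d)/d)$. This takes $O(d)$ rounds.

Second, we show that stakes lose their force when proposers are named. Every such protocol, whatever it pays or slashes, has for some adversary an equilibrium with $\frac{f}{3n}\min\{\sqrt{cT/\kappa},cT/\kappa\}$ invalid blocks in expectation (Proposition 2). A rational majority is also necessary (Proposition 1).

Third, we let rational proposers submit invalid blocks too, as they may in [1]. For $n\ge 2f+3$, $f/n$ bounded away from $1/2$ and $cT\ge\kappa$, a different protocol has $O(\sqrt{cT/\kappa})$ invalid or missing blocks in expectation, in every equilibrium (Theorem 2). It uses very large stakes and may halt the chain. We do not claim that it is optimal.

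**Related work.** The game of [1] is developed further in [2]. Reynouard, Laraki and Gorelkina [4] observe that pivotal equilibria depend on the exact number of Byzantine players. They remove free-riding with fines and with deliberately invalid blocks in the style of Truebit [5]. Wang, Yu and Fang [6] make honest behaviour an equilibrium of a full BFT protocol under a specific model of beliefs. In both [4] and [6], the protocol can act on a proof that a block is invalid.

Zhao, Chen and Zhou [7] dispense with such ground truth. They use planted flags and peer prediction to make honest verification an equilibrium. Eliminating the lazy equilibria is a known obstacle [8, 9]. In particular, Pei and Strulovici [8] show that one always exists in their model when agents do not care about the state or learning is too costly. Proposition 2 is a quantitative result of the same kind. The line-up gets around the obstacle because the mediator holds a secret, the author's name, that is correlated with validity. We know of no earlier protocol without ground truth whose error rate vanishes in all equilibria against all Byzantine strategies.

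Several ingredients are borrowed. Proving that one can tell objects apart by sorting them blind is Fisher's tea-tasting experiment [10] and the graph non-isomorphism protocol [11]. Secret leader election [12] hides a proposer before it acts, whereas we hide it until the votes are cast. The square-root balance between checks and errors is familiar from apple tasting [13]. Theorem 2 combines rare dictators [14], forecasts of one interested agent's report [15], and the scoring of forecasts only when they are ignored [16].

## 2 Blockchain Consensus with Hidden Proposers

### 2.1 System Model

The committee is $\Pi=\{1,\dots,n\}$, and it runs in synchronous rounds.

**Communication.** Processes communicate only through a *mediator*, a trusted program that executes the protocol. It can toss private coins, exchange private messages, publish messages and blocks, and make payments at the end. It can neither create nor check a block. A protocol has finitely many rounds and finite message sets.

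**Blocks.** A block has an identifier, assigned on publication, and one hidden attribute, its validity. A block published without a name carries no other information about its author. A protocol is *named* if the author of every block is announced with it, as in [1].

**Process behaviour.** A set $F$ of at most $f$ processes is Byzantine, where $1\le f<n$. It is fixed before the protocol starts. All other processes are rational. Until Section 3.4 we make the assumption that is standard for external validity [17].

**Assumption V.** Every process supplies a block when asked, and the blocks of rational processes are valid.

### 2.2 Consensus on a Chain of Blocks

At each height $1,\dots,T$, the mediator decides and announces one of the blocks proposed for that height. Agreement and Termination thus hold by construction. We measure Validity by the number $N$ of invalid blocks decided.

**The line-up protocol.** The parameters are a deposit $d\ge0$ and integers $Q,h\ge1$. Each height takes $Q$ rounds, so there are $W=QT$ rounds, numbered consecutively. All message costs are refunded.

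> **Algorithm 1. Round $t$ of the line-up protocol.**
>
> 1. PROPOSE. The mediator draws $\ell_t$ uniformly among the processes not yet expelled. It obtains a block from $\ell_t$ and publishes it without the name.
> 2. VOTE. Each process may privately *flag* the block. A flag from $\ell_t$ is discarded.
> 3. REVEAL. The mediator publishes $\ell_t$. Process $i$ *convicts* $\ell_t$ if, for some $s\le t$, the blocks flagged by $i$ in rounds $s,\dots,t$ have at most $f$ distinct authors and include at least $h$ blocks of $\ell_t$.
> 4. EXPEL. If someone convicts $\ell_t$ and fewer than $f$ processes have been expelled, then $\ell_t$ is publicly expelled. It pays $d$, shared equally among those who convict it.
>
> After the $Q$ rounds of a height, the mediator decides one of their $Q$ blocks uniformly at random.

### 2.3 The Byzantine-Rational Game

**Actions and information.** A rational player chooses its messages freely. At any time it may privately check any published block and learn its validity. This costs $c=c_{check}$ per block. Sending a message costs $c_{send}\ge0$. A player observes only its own type and actions, the results of its checks, and what the mediator sends it.

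**Objective of rational players.** The *net payment* $m_i$ of player $i$ is its payment minus its message costs. Its payoff is
$$u_i=m_i-c\cdot(\text{number of blocks checked by } i)-\kappa N,\qquad \kappa>c>0 .$$
A protocol has *stake* $S$ if each $m_i$ always lies in a fixed interval of length $S$. A flat reward for serving on the committee does not affect the stake. The line-up protocol has stake $(f+1)d$.

**Byzantine players.** An *adversary* draws $F$ from any distribution. It controls the messages of $F$ and the validity of their blocks by any randomized rule based on their joint observations. Its checks are free.

**Equilibrium concept.** A protocol and an adversary define a finite game in which player $i$ maximizes $\mathbb E[\mathbf 1_{i\notin F}\,u_i]$. An *equilibrium* is a mixed Nash equilibrium of this game, so one always exists. Our upper bounds hold for all of them, and hence for all Perfect Bayesian equilibria.

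**Problem definition.** We want to determine
$$\mathcal E(T,S)=\inf_{\text{protocols of stake }S}\ \ \sup_{\text{adversaries}}\ \ \sup_{\text{equilibria}}\ \mathbb E[N].$$

## 3 Equilibria of the Committee

### 3.1 Equilibria when $n\le 2f$

**Proposition 1.** *Under Assumption V, if $n\le2f$, then $\mathcal E(T,S)\ge T/2$ for every $S$.*

Each half of the committee can behave as though the other half were Byzantine, and the mediator cannot tell which half is right.

**Proof.** Split $\Pi$ into two sides of size at most $f$. Consider the auxiliary game in which all $n$ processes play the protocol, a check reveals the side of the block's author, and each player loses $\kappa$ per decided block of the other side. Payments and costs are unchanged. Let $\sigma$ be a Nash equilibrium.

Under $\sigma$, some side authors at least $T/2$ decided blocks in expectation. Let the adversary corrupt that side, follow $\sigma$, and make all its blocks invalid. Validity now identifies the side, so the other players face exactly the auxiliary game. Their part of $\sigma$ is an equilibrium. $\square$

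### 3.2 Equilibria in which nobody checks

**Proposition 2.** *Let Assumption V hold and let $\pi\in[0,1]$. Suppose that either*

*(a) the protocol has stake $S$ and $\pi(S+\kappa+\pi\kappa T)\le c$, or*

*(b) the protocol is named, with any stake, and $\pi(\kappa+2\pi\kappa T)\le c$.*

*Then for some adversary there is an equilibrium in which nobody checks and $\mathbb E[N]=\pi Tf/n$.*

If attacks are rare enough, a check is not worth its cost. In a named protocol, payments cannot repair this, because a player can invent check results that earn as much as real ones. Taking $\pi=\frac13\min\{c/\kappa,\sqrt{c/(\kappa T)}\}$ in (b) gives the bound stated in the introduction.

**Proof.** Consider the auxiliary game in which all $n$ processes play, nobody can check, and player $i$ receives $m_i$ minus $\kappa\pi f/(n-1)$ per decided block of another author. Let $\sigma$ be a Nash equilibrium.

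The adversary draws $F$ uniformly among sets of size $f$ and follows $\sigma$. It makes each of its blocks invalid independently with probability $\pi$. If nobody checks, the execution is independent of $F$ and of validity. Hence $\mathbb E[N]=\pi Tf/n$ under $\sigma$. Also, given $i\notin F$, a strategy of $i$ without checks earns its auxiliary payoff, so it is not a profitable deviation.

Now condition on $i\notin F$ and take any pure strategy $\tau$ of $i$. We show that some strategy without checks does at least as well. Draw all validity bits in advance, indexed by author and sequence number, and use the same coins in all executions.

Let $A$ be the event that $\tau$ finds an invalid block. Let $J$ count its checks up to and including the first such discovery, or all its checks if there is none. Given $F$ and all other coins, each new check reads a fresh bit. Therefore $\Pr(A)\le\pi\mathbb E[J]$.

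(a) Let $\tau'$ simulate $\tau$, answering "valid" to every check. Outside $A$ the two executions agree. The execution of $\tau'$ does not depend on the validity bits. At the first discovery, one bit is known to be invalid and each unread bit is invalid with probability at most $\pi$. So, given $A$, this execution decides at most $1+\pi T$ invalid blocks in expectation. The advantage of $\tau$ over $\tau'$ is at most
$$\Pr(A)(S+\kappa+\pi\kappa T)-c\,\mathbb E[J]\le0 .$$

(b) Let $\tau''$ privately draw an independent copy of $F$ and of the validity bits, conditioned on $i\notin F$. It simulates $\tau$, answering checks from the copy. This is possible because it knows the author of each block. Messages and net payments have the same law under $\tau''$ as under $\tau$.

Let $A''$ be the event that the simulation finds an invalid block, so that $\Pr(A'')=\Pr(A)$. Outside $A\cup A''$ the executions agree. The execution of $\tau''$ does not depend on the true bits. In expectation it therefore decides at most $\pi T$ invalid blocks given $A''$, and at most $1+\pi T$ given $A$. The advantage of $\tau$ is at most $\Pr(A)\,\kappa(1+2\pi T)-c\,\mathbb E[J]\le0$. $\square$

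### 3.3 Equilibria when $n\ge 2f+2$

In this section $n\ge2f+2$ and Assumption V holds. Given $d$, we run the line-up protocol with
$$\zeta=1-\frac{2f}{n},\qquad Q=\max\Big\{1,\Big\lceil\frac{\zeta d}{4cT}\Big\rceil\Big\},\qquad \beta=\frac{c}{2d+\kappa T},\qquad h=\Big\lceil\log_2\frac{n^3W}{\beta}\Big\rceil .$$
We write $K=fh$. The first two lemmas do not assume equilibrium play.

**Lemma 1.** *For every adversary and every strategy profile, the probability that some rational process is expelled is at most $\beta$.*

To frame a rational process, an accuser must flag it $h$ times while never flagging some other rational process. Each such flag is a fair coin toss between the two.

**Proof.** Condition on $F$. Fix any process $i$, distinct rational processes $j,k\ne i$, and a round $s$. Call a round $t\ge s$ *relevant* if no rational process was expelled before it, $\ell_t\in\{j,k\}$, and $i$ flags its block.

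Consider a round before which no rational process was expelled. Given the past and $\ell_t\in\{j,k\}$, the author is uniform on $\{j,k\}$. The block is valid in both cases, so $i$ and the adversary see the same thing in both. The flag of $i$ is thus independent of the author. Hence each relevant round has author $j$ with conditional probability $1/2$. The probability that there are at least $h$ relevant rounds, the first $h$ all with author $j$, is at most $2^{-h}$.

Let $j$ be the first rational process expelled, convicted by $i$ with starting round $s$. There are at least $n-f-1\ge f+1$ rational processes other than $i$. One of them, $k$, is not among the at most $f$ flagged authors. So the event above occurs for $(i,j,k,s)$. A union bound gives $n^3W2^{-h}\le\beta$. $\square$

A player *watches at rate $p$ from round $s$* if, from that round on, it samples each block independently with probability $p$, checks the sampled blocks, and flags exactly those that are invalid.

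**Lemma 2.** *Let a rational player watch at rate $p$ from round $s$, after any history. Consider the rounds from $s$ on before which no rational process has been expelled. In these rounds, at most $K/p$ invalid blocks are published in expectation. Moreover, if the player flags $K$ blocks in these rounds, an expulsion occurs between round $s$ and its $K$-th flag, inclusive.*

**Proof.** All flagged blocks have Byzantine authors, so there are at most $f$ authors. When the $h$-th block of an author $j$ is flagged, $j$ is convicted. Only other Byzantine processes have been expelled so far, hence fewer than $f$, and so $j$ is expelled.

Thus at most $K$ blocks are flagged, and $K$ flags force an expulsion. Each invalid block is flagged with conditional probability $p$, which gives the bound $K/p$. $\square$

**Proposition 3.** *Let $n\ge2f+2$ and let Assumption V hold. With $d=0$, every equilibrium of the line-up protocol against every adversary satisfies*
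$$\mathbb E[N]\le4\sqrt{KcT/\kappa}+2K+2 .$$

Each rational player can secure a small loss alone, whatever the others do. Its equilibrium loss cannot be larger. For this argument the flags may be made public at the end of each round.

**Proof.** Here $Q=1$. By Lemmas 1 and 2, watching at rate $p$ from round 1 costs player $i$ at most $pcT+\kappa K/p+\beta\kappa T$ in expectation. Its equilibrium loss is at least $\kappa\,\mathbb E[\mathbf 1_{i\notin F}N]$. More than $n/2$ players are rational, so summing over $i$ gives
$$\mathbb E[N]\le2\,(pcT/\kappa+K/p+\beta T).$$
Take $p=\min\{1,\sqrt{K\kappa/(cT)}\}$ and note that $\beta T<1$. $\square$

**Proposition 4.** *Let $n\ge2f+2$ and let Assumption V hold. If $d\ge4\sqrt{Kc\kappa T}/\zeta$, every equilibrium of the line-up protocol against every adversary satisfies*
$$\mathbb E[N]\le\frac{10(f+1)K}{\zeta^2}\cdot\frac{cT}{d}.$$

Deposits create a new danger. The adversary can reward lazy players by handing them easy convictions later. However, it has only $f$ deposits to share among at least $n-f$ rational players. During a long attack, any one of them could secretly collect evidence and take a whole deposit. The adversary cannot outbid them all.

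**Proof.** Put $p=\zeta d/(4cW)$, which is at most 1 by the choice of $Q$. Then
$$pcW=\frac{\zeta d}{4},\qquad \frac{\kappa K}{pQ}=\frac{4Kc\kappa T}{\zeta d}\le\frac{\zeta d}{4}.\tag{1}$$
Each published block is decided with probability $1/Q$. We may therefore charge $\kappa/Q$ per invalid block published, without changing any expected payoff.

Fix an equilibrium. In its execution, let $x_t$ indicate that the block of round $t$ is invalid, and let $X=\sum_tx_t$. Let $b_i$ be the total that $i$ collects from deposits, so that $\sum_ib_i\le fd$. Let $e(t)$ be the first round from $t$ on with an expulsion, or $W+1$ if there is none. Put
$$Z_t=\sum_{t\le u<e(t)}x_u,\qquad q(z)=\Pr(\mathrm{Bin}(z,p)<K).$$
The proof has three steps.

1. *A deviation.* Fix $i$ and $t$. Player $i$ follows its strategy, but also checks the block of round $t$. If it is valid, $i$ carries on as before. If it is invalid, $i$ drops its strategy and watches at rate $p$ from round $t$.

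   Run the deviation and the equilibrium with the same coins, the sampling coins being independent of them. Flags are secret, so the other players see the same history until the first expulsion, from round $t$ on, in either execution.

   Suppose that $x_t=1$ and that no rational process was expelled before round $t$. With conditional probability $1-q(Z_t)$, the sampling coins select at least $K$ of the $Z_t$ invalid blocks. By Lemma 2, the deviating execution then has an expulsion in a round from $t$ to $e(t)-1$. Up to the first such round, the other players' flags are the same as in equilibrium, where they cause no expulsion. So $i$ is the only one to convict, and it receives $d$.

2. *The equilibrium condition.* On the event $x_t=1$, the equilibrium payoff of $i$ from round $t$ on is at most $b_i$. After deviating, $i$ spends at most $pcW$ on further checks in expectation. By Lemma 2, it loses at most $\kappa K/(pQ)$ in expectation to invalid blocks, as long as no rational process is expelled.

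   By Lemma 1, a rational process is expelled with probability at most $\beta$. This can cost $i$ at most the prize $d$, its own deposit $d$, and a further $\kappa T$. The initial check costs at most $c$. Since the deviation is not profitable, (1) gives
   $$\mathbb E\Big[\mathbf 1_{i\notin F}\,x_t\Big(d\,(1-q(Z_t))-\frac{\zeta d}{2}-b_i\Big)\Big]\le c+\beta(2d+\kappa T)=2c.\tag{2}$$

3. *Summation.* The inner bracket of (2), summed over $i\notin F$, is at least
   $$(n-f)d-nd\,q(Z_t)-\frac{n\zeta d}{2}-fd=nd\Big(\frac\zeta2-q(Z_t)\Big).$$
   The function $e$ takes at most $f+1$ values. Among the rounds with $x_t=1$ and a given value of $e(t)$, the numbers $Z_t$ are distinct. Moreover $\sum_{z\ge0}q(z)=K/p$, the mean number of trials needed for $K$ successes. Hence $\sum_tx_tq(Z_t)\le(f+1)K/p$.

   Summing (2) over $i$ and $t$ and dividing by $nd$, we obtain
   $$\frac\zeta2\,\mathbb E[X]\le\frac{(f+1)K}{p}+\frac{2cW}{d}=\Big(\frac{4(f+1)K}{\zeta}+2\Big)\frac{cW}{d}.$$
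   The claim follows from $\mathbb E[N]=\mathbb E[X]/Q$ and $(f+1)K\ge2$. $\square$

We now combine the upper and lower bounds.

**Theorem 1.** *Let Assumption V hold, with $n\ge2f+2$ and $\max\{S,cT\}\ge\kappa$. Put*
$$M=\min\{\sqrt{cT/\kappa},\ cT/S\},\qquad \lambda=\log_2\frac{2T(S+\kappa)}{c},$$
*where $cT/0=\infty$. For an absolute constant $C$,*
$$\frac{f}{3n}\,M\ \le\ \mathcal E(T,S)\ \le\ C\,(\lambda/\zeta)^{C}\,M .$$

For stakes below about $\sqrt{c\kappa T}$, the players' own losses provide the incentive to check. Above that level, the number of invalid blocks falls in proportion to $1/S$.

**Proof.** For the lower bound, take $\pi=M/(3T)$. Then $\pi S\le c/3$ and $\pi^2\kappa T\le c/9$. The hypothesis $\max\{S,cT\}\ge\kappa$ gives $\pi\kappa\le c/3$. So Proposition 2(a) applies.

For the upper bound, compute $K$ for $d=S/(f+1)$. Put $\Gamma=4(f+1)K/\zeta$ and $L=\sqrt{cT/\kappa}$.

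- If $S\ge\Gamma\sqrt{c\kappa T}$, then $M=cT/S$, and Proposition 4 gives $\mathbb E[N]\le\Gamma^2M$.
- Otherwise $L\le\Gamma M$, and the hypothesis gives $1\le\Gamma L$. Use $d=0$, which does not increase $K$. Proposition 3 gives $\mathbb E[N]\le4KL+4K\le\Gamma^2L\le\Gamma^3M$.

Since $h\le3\log_2n+2\lambda+1$, the factor $\Gamma^3$ is polynomial in $n$, $\lambda$ and $1/\zeta$. This proves the theorem when $n\le n':=\lceil8\lambda/\zeta^2\rceil$.

For larger $n$, the mediator draws $n'$ distinct processes at random. It runs the protocol above among them, with fault bound $f'=\lfloor(1/2-\zeta/4)n'\rfloor$. Note that $n'-2f'\ge\zeta n'/2\ge2$.

By Hoeffding's inequality for sampling without replacement [18], the Byzantine fraction of the sample exceeds its mean by $x$ with probability at most $e^{-2n'x^2}$. Taking $x=\zeta/4$, the sample has more than $f'$ Byzantine members with probability at most $2^{-\lambda}$. This event contributes at most $T2^{-\lambda}\le M$ to $\mathbb E[N]$.

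On that event, each deviation used above loses at most $S+\kappa T+cW\le c\,2^{\lambda}$. Restricting an equilibrium inequality to the complementary event, and summing over the sampled players, therefore costs at most $n'c$. This adds $2c/\kappa$ to the bound of Proposition 3, and replaces $2c$ by $3c$ in the sum of (2). Only the constants change. $\square$

### 3.4 Equilibria when rational proposers may deviate

We now drop Assumption V. Any process may propose an invalid block, or none. The mediator may *halt*, leaving the remaining heights empty. Empty heights cost the players nothing, but they violate Termination, so we now count them in $N$.

**Theorem 2.** *Let $n\ge2f+3$, $\xi=1-(2f+2)/n$ and $cT\ge\kappa$. There is a protocol that may halt, with stake $\kappa(T/\xi)^{O(\log T)}$, whose every equilibrium against every adversary satisfies*
$$\mathbb E[N]\le2400\,\xi^{-2}\sqrt{cT/\kappa}.$$

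An anonymous leader proposes until a majority dismisses it. In rare secret tests, the flags are ignored and one *auditor* may pay to halt the chain. The auditor has reason to check, because one invalid block predicts more. Flags are settled as bets on its choice. In half of the tests the leader is warned, and a rational leader then has no reason to misbehave. This keeps auditors from halting without evidence.

Put $L=\sqrt{cT/\kappa}\ge1$, $D=\kappa L$, $\varepsilon=L/T$ and $\rho=\lceil\log_{4/3}T\rceil\le2T$. For $r=\rho,\dots,1$ define
$$G_r=16\kappa T+\sum_{r<r'\le\rho}(2B_{r'}+\Phi_{r'}),\qquad\Phi_r=8G_r,\qquad B_r=\frac{32\,G_rT}{\varepsilon\xi^2}.$$
Consecutive values of $G_r$ differ by a factor $O(T^2/\xi^2)$, which gives the stated stake. Message costs are refunded.

> **Algorithm 2. Term $r$, for $r=1,\dots,\rho$.**
>
> 1. Draw a leader $\ell$ uniformly from $\Pi$ and inform only $\ell$. The term is *regular* with probability $1-\varepsilon$. It is a *covert test* or an *overt test* with probability $\varepsilon/2$ each. The leader is told if it is an overt test. Nothing else is revealed.
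> 2. At each height, publish the leader's block without the name. The other processes may privately flag it.
> 3. In a regular term, if the leader is silent or more than $n/2$ processes flag, the leader is dismissed and pays $\Phi_r$. The next term then starts at the same height, or the chain halts if $r=\rho$. Otherwise the block is decided.
> 4. In a test, every block is decided, until height $T$ or a halt. A silent leader pays $\kappa$ and the chain halts.
> 5. In a test, draw a height $t^*\in\{1,\dots,T\}$ and an auditor $a\in\Pi$ uniformly. Suppose that $a\ne\ell$ and that the term has a block at height $t^*$. After the flags and before the decision, privately offer $a$ the right to halt. The price is $11D$ immediately, or $12D$ just before any later decision.
> 6. If the offer is made, each $j\notin\{\ell,a\}$ that flagged at height $t^*$ wins $B_r$ if $a$ halts immediately, and loses $B_r$ otherwise.

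**Proof.** Fix an equilibrium and a term $r$ that is reached with positive probability, and condition on reaching it. Let $\omega$ consist of $F$, the coins of the players and the adversary, and the mediator's coins in earlier terms.

Given $\omega$, $\ell$ and the kind of test, the *reference run* is the execution in which term $r$ is that test and no offer is made. We write $\mathbf E$ for the expectation over $\omega$, a uniform $\ell$ and a uniform kind of test. For each height $t$ at which the term has a block in this run, define three indicators:

- $x_t=1$ if the block is invalid;
- $y_{jt}=1$ if $j$ flags it;
- $v_{at}=1$ if $a\ne\ell$, when given the offer at $t$, halts immediately.

Call $t$ *clean* if the term has no invalid block up to and including height $t$.

We use two facts. First, in a test, a non-leader affects what others see only by halting. Second, apart from $B_r$ and $\Phi_r$, a player's payoff from the start of the term lies in an interval of length $G_r$. Indeed, invalid blocks cost at most $\kappa T$, checks at most $c(T+\rho)\le3\kappa T$, and a halt at most $12\kappa T$. The rest comes from later bets and fines.

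The argument has five steps.

1. *In an overt test, a rational leader proposes a valid block at every height of the reference run, almost surely.* Once warned, the leader has continuation payoff at most 0. It gets 0 by proposing valid blocks and checking nothing. With probability $1/n$ we have $a=\ell$, and the execution is the reference run. An invalid or missing block in that run would then cost it at least $\kappa$.

2. *If $a$ is rational and $t$ is clean, then $v_{at}=0$ almost surely.* Fix $a$ and $t$. Let $H$ be the event that $a$ is rational and halts immediately on an offer at $t$, without having found an invalid block in this term. Player $a$ knows when $H$ occurs.

   Fix $\omega$. If $H$ occurs for some leader and kind of test, then it also occurs in every overt test with a rational leader other than $a$. This is because, by step 1, $a$ sees exactly the same things there. These *harmless* cases number at least $n-1-f\ge(n-1)/2$, out of $2(n-1)$ equally likely cases with $\ell\neq a$. So, given $H$, the case is harmless with probability at least $1/4$.

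   On $H$, player $a$ could instead check each block with probability $1/L$ and halt at the first invalid one it finds. The checks cost at most $cT/L=D$ in expectation. In a harmless case it pays nothing else. In the other cases it pays at most $12D$, and at most $L$ invalid blocks pass in expectation. Its expected loss is at most $D+\frac34(12D+D)<11D$. Hence $H$ has probability zero.

3. *Rational auditors miss few invalid blocks.* Let $Y_a=\sum_tx_t(1-v_{at})$ for $a\notin F\cup\{\ell\}$, and $Y_a=0$ otherwise. We show that $\mathbf E[Y_a]\le73L$.

   Put $X_t=\sum_{u\ge t}x_u$. On an offer at $t$, player $a$ can check the current block, halt at once if it is invalid, and follow its strategy otherwise. The check costs at most $c$. If $x_t=1$ and $v_{at}=0$, its equilibrium loss from then on is at least $\min\{12D,\kappa X_t\}$, against $11D$ after deviating. Therefore
   $$\mathbf E\Big[\mathbf 1_{a\notin F\cup\{\ell\}}\,x_t(1-v_{at})\big(D-(12D-\kappa X_t)_+\big)\Big]\le c .$$
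   At the heights with $x_t=1$, the numbers $X_t$ are distinct positive integers. Also $\sum_{k\ge1}(12D-\kappa k)_+\le72DL$. Summing over $t$ gives $D\,\mathbf E[Y_a]\le cT+72DL=73DL$.

4. *Rational flags are accurate.* For $j\notin F\cup\{\ell\}$, let $U_j$ count the clean heights that $j$ flags, and let $V_j$ count the invalid blocks that it does not flag. Both are zero for other $j$.

   When $j$ is rational and not the leader, its bet contributes $\frac{32G_r}{\xi^2}\sum_ty_{jt}g_{jt}$ to its payoff in $\mathbf E$-expectation, where
   $$g_{jt}=\frac1n\sum_{a\notin\{j,\ell\}}(2v_{at}-1).$$
   Neither $g_{jt}$ nor $x_t$ depends on what $j$ does in this term. By step 2, $g_{jt}\le-\xi$ at clean heights. At every height,
   $$g_{jt}\ge\xi-\frac2n\sum_{a\notin F\cup\{\ell\}}(1-v_{at}).$$
   Player $j$ can check every block of the term, simulate its strategy, and withhold its flags at clean heights. Alternatively, it can add a flag to every invalid block. Either deviation lowers the rest of its payoff by at most $G_r$. Neither is profitable, so by step 3,
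   $$\mathbf E[U_j]\le\frac{\xi}{32},\qquad\mathbf E[V_j]\le\frac{146L}{\xi}+\frac{\xi}{32}.\tag{3}$$

5. *Counting.* A rational leader that is not warned can deviate to always proposing valid blocks. In a regular term, the others then behave as in the overt reference run until a dismissal, by step 1. A dismissal needs more than $n/2-f\ge\xi n/2$ rational flags at a clean height. By (3) and Markov's inequality, its probability, averaged over the leader, is at most
   $$2\cdot\frac{2}{\xi n}\cdot\frac{n\xi}{32}=\frac18 .$$
   The first factor 2 accounts for conditioning on an overt test.

   The deviation changes the rest of the leader's payoff by at most $G_r=\Phi_r/8$. So in equilibrium, the probability that the leader is rational and dismissed is at most $1/8+1/8$. The leader is Byzantine with probability below $1/2$. Hence the term ends in a dismissal with probability at most $3/4$.

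   A regular term follows the covert reference run until it ends. Each invalid block that it decides is left unflagged by at least $n-1-f-n/2=\xi n/2$ rational non-leaders. By (3), the expected number of such blocks is at most
   $$2\cdot\frac2\xi\Big(\frac{146L}{\xi}+\frac{\xi}{32}\Big)\le\frac{585L}{\xi^2}.$$
   Tests add at most $\varepsilon T=L$ invalid or empty heights per term reached. At most 4 terms are reached in expectation. The halt after $\rho$ dismissals adds at most $T(3/4)^\rho\le1$. In total, $\mathbb E[N]\le4\cdot586\,L/\xi^2+1\le2400\,L/\xi^2$. $\square$

## 4 Conclusion and Future Work

With a trusted mediator, a rational majority and valid rational proposals, the fraction of invalid blocks can be driven to zero in every equilibrium and against every Byzantine strategy. No altruistic verifier and no ground truth is needed. Under the conditions of Theorem 1, we determined the trade-off between stake and Validity up to polylogarithmic factors, for Byzantine fractions bounded away from $0$ and $1/2$. Large stakes deliver this trade-off only if proposers are hidden.

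Several questions remain. The case $n=2f+1$ is open, as is the best guarantee without Assumption V, particularly with moderate stakes. We considered unilateral deviations and losses that add up over blocks. Coalitions of rational players could share checks or reveal authorship. Finally, a deployment would need a cryptographic replacement for the mediator, and a way of building blocks that does not identify their authors. We have analysed neither.
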